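# FedSA Revisited: A Short Convergence Proof for Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— The FedSA mechanism of Ma *et al.* averages several stale local models into the global model in each round. Its main theorem bounds the expected optimality gap by a geometrically decaying term plus a residual error. We give a short proof, made of one inequality at a single model and one induction. It yields the published bound over the whole published range of learning rates, removes one of the two learning-rate conditions, and improves both constants. The published statement does not specify the randomness behind its expectation, so we state the sampling rules that its proof uses and work under them. Some such rules are unavoidable: a two-worker example shows that the bound is false for the protocol taken literally, even with independent uniform arrivals. For arbitrary schedules we prove a weaker bound.**

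***Index Terms*— Federated learning, semi-asynchronous mechanism, convergence analysis, staleness, non-IID.**

## I. Introduction

Federated learning (FL) lets edge devices, or workers, train a common model while keeping their data [1]. Because workers run at different speeds, Ma *et al.* [2] proposed FedSA, in which the server updates the global model once $M$ of the $N$ workers have reported. Their convergence bound [2, Theorem 1] is the basis of their method for choosing $M$.

A proof of this bound has to deal with three features.

- **Staleness:** The local models in one round may start from different past global models.
- **Non-IID Data:** A local gradient need not vanish at the global optimum.
- **Unequal Participation:** Workers report with different frequencies and use different learning rates.

The relevant earlier work is of three types. The first analyzes stochastic gradient methods without delay. It bounds sampled gradients by function values [3], [4] and uses the Polyak–Łojasiewicz inequality [5]; see [6, Theorem 5.10] for a compact proof of this kind. Our Lemma 1 is a weighted form of this standard estimate.

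The second type handles delay through recursive inequalities. The closest predecessor of [2] is the work of Feyzmahdavian *et al.* [7], which treats one uniformly chosen worker per round. The induction that produces the exponent $1/(1+\tau_{max})$ is theirs [7, Lemma 3], [8, Lemma 3.1]. The proofs in [2] and, for a grouped mechanism, in [9] follow that pattern.

The third type studies the objective that an asynchronous method actually minimizes. When the server adds stale increments, unequal frequencies bias this objective, and rescaling corrects the bias [10], [11]. Our counterexample has equal frequencies. Its bias comes from averaging stale *models*.

None of the elementary inequalities below is new. The simplification comes from working with function values throughout and averaging over workers before time enters the argument. Table I compares the two proofs. Our contributions are the following.

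- We prove the bound of [2], with better constants, under the sampling rules used in its original proof. Our proof cites no outside result.
- We show that the bound fails for the literal protocol, so it cannot be proved from the assumptions on the losses and the participation frequencies alone.
- We give a weaker bound that holds for every schedule with bounded staleness.

TABLE I
COMPARISON OF THE TWO PROOFS

| Proof | Bound on local gradients | Treatment of staleness | Learning-rate conditions | Loses the factor $\tilde\beta$ |
|---|---|---|---|---|
| [2] | Co-coercivity, then strong monotonicity | Separate lemma with three coefficient sequences | Two | Yes |
| Ours | One gradient step on a nonnegative function | Direct induction | One | No |

## II. FedSA Mechanism and Problem Formulation

### A. Federated Learning (FL)

There are $N$ workers $v_1,\dots,v_N$. Worker $v_i$ holds a fraction $\beta_i>0$ of the data, with $\sum_i\beta_i=1$, and has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_i\beta_iF_i$. A local update with learning rate $\eta_i$ is the map

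$$T_i(\mathbf w)=\mathbf w-\eta_i\nabla F_i(\mathbf w).$$

### B. Semi-Asynchronous Federated Learning (FedSA)

Fix an initial model $\mathbf w_0$. In round $k\ge1$, a set $\mathcal V_k$ of $M$ workers reports. Each $v_i\in\mathcal V_k$ has worked on the global model of some version $l_k^i\ge0$, whose staleness $k-1-l_k^i$ lies between $0$ and $\tau_{max}$. The server computes

$$\mathbf w_k=\Big(1-\sum_{v_i\in\mathcal V_k}\beta_i\Big)\mathbf w_{k-1}+\sum_{v_i\in\mathcal V_k}\beta_i\,T_i(\mathbf w_{l_k^i}).\tag{1}$$

This is [2, Eqs. (4)–(5)]. We call $\mathcal V_k$, together with the versions $l_k^i$ of its members, the *schedule* of round $k$.

In the *literal protocol* [2, Alg. 1], the arrival history determines the versions. The model $\mathbf w_k$ is sent to the workers in $\mathcal V_k$, and is also forced on any worker whose staleness exceeds a threshold $\tau^0$.

### C. Adaptive Learning Rate

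Worker $v_i$ has relative participation frequency $f_i\in(0,1/M]$, with $\sum_if_i=1$. Given a global learning rate $\lambda>0$, it uses $\eta_i=\lambda/(Nf_i)$. With $\alpha=M/N$ and $\tilde\eta=\max_i\eta_i$, we have

$$Mf_i\eta_i=\alpha\lambda,\qquad\text{and hence}\qquad\alpha\lambda\le\eta_i\le\tilde\eta.\tag{2}$$

### D. Problem Formulation

Table II collects the remaining notation. The constants $L,\mu$ and the optimum $\mathbf w^*$ are those of Section III-A.

TABLE II
KEY NOTATIONS

| Symbol | Semantics |
|---|---|
| $\Delta(\mathbf w)$ | The optimality gap $F(\mathbf w)-F(\mathbf w^*)$ |
| $\mathbf g_i$ | The local gradient at the optimum, $\nabla F_i(\mathbf w^*)$ |
| $\sigma^2$ | $\sum_i\beta_i\lVert\mathbf g_i\rVert^2$ |
| $c$ | $2(\mu-\tilde\eta L^2)$ |
| $\tilde\beta$ | The sum of the $M$ smallest $\beta_i$ |

Theorem 1 of [2] asserts that, if $\tilde\eta<\mu/L^2$ and $\alpha\lambda\tilde\beta c<1$, then

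$$\mathbb E[\Delta(\mathbf w_K)]\le\rho^K\Delta(\mathbf w_0)+\delta,\qquad\rho=(1-\alpha\lambda\tilde\beta c)^{\frac1{1+\tau_{max}}},\quad\delta=\frac{\tilde\eta L\sigma^2}{\tilde\beta c}.\tag{3}$$

Our goal is to prove Eq. (3).

## III. Convergence Analysis

### A. Assumptions

The first three assumptions are those listed in [2].

*Assumption 1 (Smoothness):* For some $L>0$ and all $i,\mathbf u,\mathbf w$,
$$F_i(\mathbf u)\le F_i(\mathbf w)+\langle\nabla F_i(\mathbf w),\mathbf u-\mathbf w\rangle+\tfrac L2\|\mathbf u-\mathbf w\|^2.$$

*Assumption 2 (Strong Convexity):* For some $\mu>0$ and all $i,\mathbf u,\mathbf w$,
$$F_i(\mathbf u)\ge F_i(\mathbf w)+\langle\nabla F_i(\mathbf w),\mathbf u-\mathbf w\rangle+\tfrac\mu2\|\mathbf u-\mathbf w\|^2.$$

*Assumption 3 (Global Optimum):* $F$ has a minimizer $\mathbf w^*$, so $\nabla F(\mathbf w^*)=\mathbf 0$.

Both inequalities pass to $F$ by averaging, and $\mu\le L$. The case $\mu=0$ is already excluded by the condition $\tilde\eta<\mu/L^2$.

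The last assumption gives a meaning to the expectation in Eq. (3). Let $p_k^{i,l}=\Pr(v_i\in\mathcal V_k,\ l_k^i=l)$.

*Assumption 4 (Sampling):* In each round $k$:

(a) The schedule is independent of $(\mathbf w_0,\dots,\mathbf w_{k-1})$.

(b) The schedule is unbiased, that is,

$$\sum_lp_k^{i,l}=Mf_i\quad\text{for each }i,\tag{4}$$

$$\sum_i\beta_i\eta_i\,p_k^{i,l}\,(\nabla F_i-\nabla F)\equiv\mathbf 0\quad\text{for each }l.\tag{5}$$

Assumption 4 is not listed in [2], but the proof there uses each part of it.

- Eq. (4) is the rule by which [2, Eqs. (11)–(12)] are computed.
- Eq. (5) is [2, Eq. (13)], read version by version. It is used in that form in [2, Eqs. (15)–(16)], where it is paired with vectors that depend on the version. It is a condition on the schedule and does not follow from Eq. (4).
- Part (a) is used in [2, Eq. (20)], where past gaps are replaced by their expectations while the schedule is held fixed.

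For example, suppose that the staleness of a participating worker has the same law for all workers, so that $p_k^{i,l}=Mf_i\pi_k^l$. Then $\beta_i\eta_ip_k^{i,l}=\alpha\lambda\pi_k^l\beta_i$, and (b) holds for arbitrary losses, data sizes and frequencies. Workers in one round may still use different versions, with any dependence among them. Eq. (5) also allows different staleness laws for different groups of workers, provided each group's weighted average loss is $F$.

### B. Analysis of Convergence Bound

The following lemma concerns a single model. It involves neither time nor randomness.

*Lemma 1:* Let $b_1,\dots,b_N\ge0$ satisfy $\sum_ib_i\eta_i(\nabla F_i-\nabla F)\equiv\mathbf 0$. Then, for every $\mathbf w$,

$$\sum_ib_i\,\Delta(T_i(\mathbf w))\le\sum_ib_i\Big[(1-c\eta_i)\Delta(\mathbf w)+\eta_i\tilde\eta L\|\mathbf g_i\|^2\Big].$$

*Proof:* The function $h_i(\mathbf w)=F_i(\mathbf w)-F_i(\mathbf w^*)-\langle\mathbf g_i,\mathbf w-\mathbf w^*\rangle$ is nonnegative and $L$-smooth. Hence

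$$0\le h_i\big(\mathbf w-\tfrac1L\nabla h_i(\mathbf w)\big)\le h_i(\mathbf w)-\tfrac1{2L}\|\nabla h_i(\mathbf w)\|^2.$$

Since $\nabla F_i=\nabla h_i+\mathbf g_i$, this gives $\frac12\|\nabla F_i\|^2\le2Lh_i+\|\mathbf g_i\|^2$. The smoothness of $F$ and $\eta_i\le\tilde\eta$ now yield

$$\Delta(T_i(\mathbf w))\le\Delta(\mathbf w)+\eta_i\Big[2\tilde\eta L^2h_i(\mathbf w)-\langle\nabla F(\mathbf w),\nabla F_i(\mathbf w)\rangle\Big]+\eta_i\tilde\eta L\|\mathbf g_i\|^2.\tag{6}$$

Multiply by $b_i$ and sum over $i$. By hypothesis, $\sum_ib_i\eta_i(F_i-F)$ is constant and $\sum_ib_i\eta_i\mathbf g_i=\mathbf 0$. In the sum we may therefore replace $\nabla F_i$ by $\nabla F$ and $h_i$ by $\Delta$. The bracket becomes $2\tilde\eta L^2\Delta(\mathbf w)-\|\nabla F(\mathbf w)\|^2$. This is at most $-c\Delta(\mathbf w)$, because minimizing both sides of Assumption 2 for $F$ over $\mathbf u$ gives $\|\nabla F\|^2\ge2\mu\Delta$. ∎

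*Theorem 1:* Under Assumptions 1–4, if $\tilde\eta<\mu/L^2$, then for every $K\ge0$,

$$\mathbb E[\Delta(\mathbf w_K)]\le\rho_0^K\Delta(\mathbf w_0)+\delta_0,\qquad\rho_0=(1-\alpha\lambda c)^{\frac1{1+\tau_{max}}},\quad\delta_0=\frac{\tilde\eta L\sigma^2}{c}.$$

*Proof:* We have $0<c\tilde\eta=2\tilde\eta(\mu-\tilde\eta L^2)\le\mu^2/(2L^2)\le1/2$. By Eq. (2), $1-c\eta_i>0$ and $\rho_0\in(0,1)$.

Put $S_k=\mathbb E[\Delta(\mathbf w_k)]$. We prove $S_k\le\rho_0^kS_0+\delta_0$ by induction, the case $k=0$ being clear. Fix $k\ge1$, and write $a_{il}=\beta_ip_k^{i,l}$ and $a=\sum_{i,l}a_{il}\le1$. Apply convexity to Eq. (1), take expectations using Assumption 4(a), and then use Lemma 1 with $b_i=a_{il}$ for each $l$:

$$\begin{aligned}S_k&\le(1-a)S_{k-1}+\sum_{i,l}a_{il}\,\mathbb E[\Delta(T_i(\mathbf w_l))]\\&\le(1-a)S_{k-1}+\sum_{i,l}a_{il}(1-c\eta_i)S_l+\alpha\lambda c\,\delta_0.\end{aligned}\tag{7}$$

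The last term uses $\sum_la_{il}\eta_i=\alpha\lambda\beta_i$, which follows from Eqs. (2) and (4). By the same identity, the nonnegative coefficients of the $S$-terms add up to $1-\alpha\lambda c=\rho_0^{1+\tau_{max}}$. Every index that occurs lies between $k-1-\tau_{max}$ and $k-1$, so the induction hypothesis gives

$$S_k\le(1-\alpha\lambda c)\big(\rho_0^{k-1-\tau_{max}}S_0+\delta_0\big)+\alpha\lambda c\,\delta_0=\rho_0^kS_0+\delta_0.$$

This completes the proof. ∎

### C. Discussions

Since $0<\tilde\beta\le1$, we have $\rho_0\le\rho$ and $\delta_0=\tilde\beta\delta\le\delta$. This gives the published bound.

*Corollary 1:* Under Assumptions 1–4, Eq. (3) holds whenever $\tilde\eta<\mu/L^2$. The second condition of [2], $\alpha\lambda\tilde\beta c<1$, is then automatic.

*Corollary 2:* If the data sizes are equal, then $\tilde\beta=M/N$. Theorem 1 then divides the residual error in Eq. (3) by $N/M$ and multiplies the contraction term $\alpha\lambda\tilde\beta c$ by $N/M$.

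*Remark 1:* The factor $\tilde\beta$ originates in [2, Eq. (18)], which discards the descent terms of the workers outside $\mathcal V_k$. The coefficients in Eq. (7) have already been averaged over the schedule, so that step is not needed.

## IV. Extension

The proof of the main theorem is complete. This section examines what happens without Assumption 4.

### A. Failure of the Bound for the Literal Protocol

Take $d=1$, $N=2$, $M=1$, and

$$\beta_1=\tfrac13,\quad\beta_2=\tfrac23,\quad F_1(w)=\tfrac12(w+2)^2,\quad F_2(w)=\tfrac12(w-1)^2.$$

Then $L=\mu=1$, $w^*=0$, $\Delta(w)=w^2/2$ and $\sigma^2=2$. Let $f_1=f_2=1/2$, $\eta_1=\eta_2=\lambda=1/100$ and $w_0=0$. Assumptions 1–3 and both learning-rate conditions of [2] hold. Whatever the value of $\tau_{max}$, Eq. (3) claims that $\mathbb E[\Delta(w_K)]\le\delta=1/33$ for all $K$.

*Proposition 1:* Run the literal protocol on this instance, with no forced synchronization. For any deterministic or random arrival order in which each worker almost surely has limiting frequency $1/2$,

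$$\limsup_{K\to\infty}\mathbb E[\Delta(w_K)]\ge\tfrac1{17}.$$

*Proof:* Let $i_k$ be the worker reporting in round $k$, and let $j_k$ be the other worker. Let $u_k$ be the global model on which $i_k$ worked, and let $o_k$ be the global model held by $j_k$ after the round. Set $i_0=1$, $j_0=2$ and $o_0=0$, and define

$$Z_k=\beta_{i_k}w_k+\beta_{j_k}^2o_k.$$

Eq. (1) reads $w_k=\beta_{j_k}w_{k-1}+\beta_{i_k}u_k-\lambda\beta_{i_k}F_{i_k}'(u_k)$. If $i_k=i_{k-1}$, then $(u_k,o_k)=(w_{k-1},o_{k-1})$. Otherwise $(u_k,o_k)=(o_{k-1},w_{k-1})$. In both cases, substitution and $\beta_1+\beta_2=1$ give

$$Z_k-Z_{k-1}=-\lambda\beta_{i_k}^2F_{i_k}'(u_k).\tag{8}$$

Each $w_k$ is a convex combination of earlier models and the points $-2$ and $1$. All models therefore lie in $[-2,1]$, and $Z_k$ is bounded. Averaging Eq. (8) over the rounds shows that

$$\frac1K\sum_{k=1}^K\beta_{i_k}^2u_k\longrightarrow\frac12\Big(-\frac29+\frac49\Big)=\frac19.$$

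Since $\frac1K\sum_{k=1}^K\beta_{i_k}^4\to\frac{17}{162}$, the Cauchy–Schwarz inequality gives $\liminf_K\frac1K\sum_{k=1}^Ku_k^2\ge\frac2{17}$.

Each version $l\ge1$ is used for at most one local update, and $w_0=0$. Thus $\sum_{k=1}^Ku_k^2\le\sum_{l<K}w_l^2$, and $\liminf_K\frac1K\sum_{l<K}\Delta(w_l)\ge\frac1{17}$ almost surely. Fatou's lemma finishes the proof. ∎

Eq. (8) shows the cause of the failure: the gradients act with weights $\beta_i^2$ instead of $\beta_i$. In particular, Eq. (3) fails in each of the following cases.

*1) Alternating Arrivals:* Two equally fast workers report in turn, so $\tau_{max}=1$ and a threshold $\tau^0\ge2$ is never exceeded. The schedule is deterministic and satisfies Assumption 4(a). Hence part (b) cannot be dropped.

*2) Alternating Arrivals With a Random Start:* A fair coin selects the first worker. Then $p_k^{i,l}=1/2$ for $l=\max\{k-2,0\}$ and both $i$, so Assumption 4(b) holds. Hence part (a) cannot be dropped.

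*3) Independent Arrivals:* A fresh fair coin selects the worker in every round. Choose $K$ with $\mathbb E[\Delta(w_K)]>1/33$. A threshold $\tau^0>K$ bounds the staleness without changing the first $K$ rounds. Hence it is not enough to sample only the sets $\mathcal V_k$ independently.

*Remark 2:* These examples do not decide whether Eq. (5) alone can be removed while Assumption 4(a) and Eq. (4) are kept. Neither our proof nor that of [2] covers this case.

### B. Extending to Arbitrary Schedules

The classical contraction argument for asynchronous iterations [12] gives a bound that does cover the literal protocol. Its residual does not shrink with the learning rate.

*Proposition 2:* Suppose that Assumptions 1–3 hold and $\tilde\eta<1/L$. Put $r=\max_i\|\mathbf g_i\|/\mu$. For every sequence of schedules with staleness at most $\tau_{max}$,

$$\|\mathbf w_K-\mathbf w^*\|\le\rho_1^K\|\mathbf w_0-\mathbf w^*\|+r,\qquad\rho_1=(1-\alpha\lambda\tilde\beta\mu)^{\frac1{1+\tau_{max}}}.$$

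*Proof:* A convex function that satisfies Assumption 1 with constant $L'$ has an $L'$-Lipschitz gradient [13, Theorem 2.1.5]. Applied to $\frac12\|\mathbf w\|^2-\eta_iF_i(\mathbf w)$, this shows that $T_i$ is $(1-\eta_i\mu)$-Lipschitz. Also, $\|T_i(\mathbf w^*)-\mathbf w^*\|\le\eta_i\mu r$. With $e_k=\|\mathbf w_k-\mathbf w^*\|-r$, Eq. (1) therefore gives

$$e_k\le\Big(1-\sum_{v_i\in\mathcal V_k}\beta_i\Big)e_{k-1}+\sum_{v_i\in\mathcal V_k}\beta_i(1-\eta_i\mu)\,e_{l_k^i}.$$

The coefficients are nonnegative, and by Eq. (2) their sum is at most $\rho_1^{1+\tau_{max}}$. Induction as in Theorem 1 gives $e_k\le\rho_1^k\|\mathbf w_0-\mathbf w^*\|$. ∎

In particular, the literal protocol converges linearly to $\mathbf w^*$ when all local losses have the same minimizer.

## V. Conclusion

Under the sampling rules used in its original proof, the FedSA bound follows from one inequality at a single model and one induction. This argument also removes the factor $\tilde\beta$ and one learning-rate condition. For the literal protocol the bound is false in general, although linear convergence to a fixed neighborhood of the optimum still holds.
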